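\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\nnz}{nnz}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\PP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\hB}{\widehat B}
\newcommand{\hG}{\widehat G}
\newcommand{\hg}{\widehat g}

\title{Sparse wavelet bases with polylogarithmic $\ell_2$ and energy stability\\
for graph Laplacians and Stieltjes matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite element spaces on uniformly refined meshes have wavelet bases which are sparse and are stable both in a weighted $\ell_2$-norm and in energy norm. We prove that such bases exist on every connected weighted graph, and for every Stieltjes matrix, up to factors polylogarithmic in the size and the condition number. More precisely, there is a square matrix with polylogarithmically many nonzeros per row which diagonalizes the given matrix and a given positive diagonal mass matrix simultaneously, in the sense of spectral equivalence with polylogarithmic constants. Its leading columns form nested sparse coarse spaces with nearly optimal weak approximation constants, for all coarse dimensions at once. No assumption is made on vertex degrees or on geometry. The basis is obtained by modifying the Haar basis of an aggregation hierarchy, factoring a resolvent through sparse vectors, and disaggregating dense rows without adding unknowns. We also show that bounded stability constants are in general incompatible with this sparsity, and that the result fails for general positive definite matrices. This is an existence theorem: the exponent of the logarithm is large, and the setup cost is not estimated.
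\end{abstract}

\section{Introduction}\label{sec:intro}

Algebraic multigrid (AMG) tries to recover from a symmetric positive definite (SPD) matrix $A$ the multilevel structure which finite elements inherit from mesh refinement. A coarse space $\Range(P)$ is usually judged by the \emph{weak approximation property} (WAP), $\min_v\|u-Pv\|_D\le\eta_w\|u\|_A$, where $D$ is a positive diagonal matrix. Building on M{\aa}lqvist and Peterseim \cite{MP}, Hu and Vassilevski \cite{HV} showed how to modify an aggregation space with the WAP so that it approximates in energy norm. Their exact modification is dense. Its polynomial approximation is sparse on meshes, but it filled in quickly in their experiments on irregular graphs, for which they suggested graph disaggregation \cite{KV} as a possible remedy. They also pointed out a similarity with the approximate wavelet modified hierarchical basis of Vassilevski and Wang \cite{VW}.

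These remarks lead to a question about the whole hierarchy. Does every graph have a \emph{basis} which is \emph{sparse} and is \emph{stable in both norms}, as finite element wavelets are \cite{VW,DS}? Such a basis is a sparse substitute for the eigenvector matrix. It contains good coarse spaces of all dimensions, together with sparse stable complements.

Several constructions have some of these features. Gamblets \cite{Owhadi} and their algebraic versions \cite{HHLZ} are localized by exponential decay, which gives sparsity only when neighborhoods grow slowly. Spectral graph wavelets \cite{HVG} are redundant frames. Diffusion wavelets \cite{CM}, intertwining wavelets \cite{ACGM}, graph filter banks \cite{NO} and approximate graph Fourier transforms \cite{LGT} do not come with bounds on both sparsity and two-norm stability for general graphs. Haar-type bases \cite{GNC,UXZ} are sparse and orthonormal, but piecewise constant vectors lose a power of the problem size in energy even on a path. Approximate Gaussian elimination \cite{KS} gives a sparse factor of $A$; the associated basis is the inverse transpose of that factor, and it is in general neither sparse nor $\ell_2$-stable. Higher-order Cheeger inequalities \cite{LOT,Li} concern $k$ disjoint sets for one $k$ at a time. We are not aware of an earlier answer to the question above.

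We answer it in the affirmative, up to polylogarithmic factors. Let $A$ be an $n\times n$ Stieltjes matrix, that is, an SPD matrix with nonpositive off-diagonal entries, and let $D$ be positive and diagonal. Let $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$ list the eigenvalues of $D^{-1}A$ in nondecreasing order, and put $\kappa=\lambda_n/\lambda_1$. Our main result, Theorem~\ref{thm:main}, provides an $n\times n$ matrix $W$ with at most $K$ nonzeros per row such that
\begin{equation}\label{eq:main}
K^{-1}I\preceq W^TDW\preceq KI,\qquad K^{-1}\Lambda\preceq W^TAW\preceq K\Lambda ,
\end{equation}
where $K$ is a fixed power of $\log_2(4n\kappa)$. The same holds for the Laplacian of a connected weighted graph, with $\kappa=\lambda_n/\lambda_2$. By a wavelet basis we mean the columns of such a matrix; we do not require vanishing moments. For every $k<n$, the first $k$ columns satisfy the WAP with a constant within the factor $K$ of the best possible one. For Stieltjes matrices they can also be made to satisfy an energy error estimate of the perturbed type studied in \cite{HV}. The constant in \eqref{eq:main} cannot be bounded: on hypercubes, that would force $n^{1+c}$ nonzeros for some $c>0$.

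There are three difficulties. First, a polylogarithmic loss on each level must not be multiplied over the levels. We prevent this with the mechanism of \cite{HV}: approximation in energy norm nearly decouples the levels. Second, the resulting dense vectors must be made sparse with a small error in energy, and decay in the graph distance does not help on a general graph. We cut Green's functions along their level sets instead. Third, this leaves some dense rows, which represent averages over many aggregates. New unknowns for these averages would turn the basis into a redundant frame, so we disaggregate the rows using coordinates that are already present. The sources of the known ingredients are given where they are used.

Section~\ref{sec:agg} constructs the aggregates. Section~\ref{sec:exact} modifies their Haar basis using exact inverses and proves stability. Section~\ref{sec:sparse} makes the basis sparse and proves the main theorem. Consequences and lower bounds are collected in Section~\ref{sec:remarks}, and Section~\ref{sec:concl} lists what remains open.

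\section{Weak approximation property on a hierarchy of aggregates}\label{sec:agg}

In this section we fix the notation and construct nested aggregates with two properties: a form of the WAP, and an inverse estimate on nearly the same scale.

\subsection{Setting and notation}

Until the end of Section~\ref{sec:sparse}, $A$ is a Stieltjes matrix of order $n\ge2$, $D=\diag(d)$ is positive, and $\eps\in(0,1]$. We put
\[
L=D^{-1}A,\qquad S_t=(I+tL)^{-1}\quad(t>0),\qquad \ell=\log_2(4n\kappa)\ge3 .
\]
The operators $L$ and $S_t$ are self-adjoint for $(u,v)_D=u^TDv$. The sign $\preceq$ compares quadratic forms. Inequalities, absolute values and scalar functions of vectors are understood entrywise, and so are $|M|$ and $M\ge0$ for a matrix $M$. Recall that Stieltjes matrices have nonnegative inverses; in particular $S_t\ge0$.

The Euclidean norm is $\|\cdot\|$. We write $\|F\|_{B\to B'}$ for the operator norm from $\|\cdot\|_B$ to $\|\cdot\|_{B'}$, and $\|F\|_B$ if $B=B'$. The indicator vector of a set $U$ is $\one_U$, the product $\one_Uu$ is entrywise, and $d(U)=\sum_{x\in U}d_x$. For $x\ge2$, $\poly(x)$ denotes a quantity bounded by $x^C$. Here and below, $C$ and the constants in $O(\cdot)$ are absolute.

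The assertions of Theorem~\ref{thm:main} are invariant under multiplication of $A$ by a positive number. They are also invariant under $(A,D,W)\mapsto(ZAZ,ZDZ,Z^{-1}W)$ for positive diagonal $Z$. First arrange that $D=I$ and $\lambda_1=1$. Then $w=A^{-1}\one$ satisfies $w_x\ge(A^{-1})_{xx}\ge1/\kappa$ and $\|w\|^2\le n$. After rescaling with $Z=\kappa\diag(w)$, we may and do assume that
\begin{equation}\label{eq:normal}
A\one\ge0,\qquad d\ge\one,\qquad \sum_xd_x\le4^\ell,\qquad D\preceq A\preceq\kappa D .
\end{equation}

We use the matrix Bernstein inequality \cite[Theorem~1.6]{Tropp}. Let $Z_i$ be finitely many independent, centered random $n_1\times n_2$ matrices with $\|Z_i\|\le b$. Suppose that $\sum\mathbb EZ_iZ_i^T$ and $\sum\mathbb EZ_i^TZ_i$ have norm at most $v$. Then, for $\eta>0$,
\begin{equation}\label{eq:bern}
\mathbb P\Big(\big\|\sum_i Z_i\big\|\ge\eta\Big)\le(n_1+n_2)\exp\Big(-\frac{\eta^2/2}{v+b\eta/3}\Big).
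\end{equation}
In particular, independent random variables $\chi_i\in[0,1]$ with $\sum\mathbb E\chi_i\le s$ satisfy
\begin{equation}\label{eq:chern}
\mathbb P\Big(\sum_i\chi_i\ge2s\Big)\le2e^{-3s/8}.
\end{equation}

\subsection{One step of aggregation}

Fix $\tau>0$. The weights $q_{xy}=(DS_\tau)_{xy}$ are symmetric and nonnegative. Since $(D+\tau A)\one\ge d$, we have $S_\tau\one\le\one$, so $k_x:=d_x-\sum_yq_{xy}\ge0$. We work with the form
\begin{equation}\label{eq:form}
\E(u):=((I-S_\tau)u,u)_D=\sum_{\{x,y\}}q_{xy}(u_x-u_y)^2+\sum_xk_xu_x^2\le\min\big(\|u\|_D^2,\ \tau\|u\|_A^2\big).
\end{equation}
Put $\delta=1/40$, and call a set $\A$ \emph{good} if $\E(\one_\A)\le\delta\,d(\A)$. The next proof combines the splitting argument of expander decompositions \cite{KVV} with a merging argument in the spirit of R\"acke \cite{Racke}. We apply both to the weights $q_{xy}$ instead of the entries of $A$.

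\begin{lemma}\label{lem:step}
Let $\PP'$ be a partition of $\{1,\dots,n\}$ and let $0<\gamma\le1$. There is a partition $\PP$, whose cells are unions of cells of $\PP'$, with the following property. Let $\bar\pi$ be the $D$-orthogonal projection onto the vectors that are constant on the cells of $\PP$. Let $Z$ be the union of the cells of $\PP$ that are not good. Then every $v$ that is constant on the cells of $\PP'$ satisfies
\begin{equation}\label{eq:step}
\|v-\bar\pi v\|_D^2\le2\gamma^{-2}\E(v),\qquad
\delta\|\one_Zv\|_D^2\le6\gamma\ell\|v\|_D^2+17\gamma^{-2}\E(v).
\end{equation}
\end{lemma}

\begin{proof}
All sets in this proof are unions of cells of $\PP'$. Write $q(U,U')=\sum_{x\in U,\,y\in U'}q_{xy}$. Choose $\PP$ to minimize
\[
\sum_{\{x,y\}\text{ separated by }\PP}q_{xy}\;+\;\gamma\sum_{\A\in\PP}d(\A)\log_2\#\A .
\]
If a cell $\A$ is split into nonempty parts $\A_1,\A_2$, then one of them has at most half of its elements. Minimality therefore gives $q(\A_1,\A_2)\ge\gamma\min(d(\A_1),d(\A_2))$. On $\A$, subtract from $v$ a $d$-weighted median, and let $f$ be the positive or the negative part of the result. Integration over the level sets of $f^2$, followed by the Cauchy--Schwarz inequality, gives
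\[
\gamma\sum_{x\in\A}d_xf_x^2\le\sum_{\{x,y\}\subset\A}q_{xy}|f_x^2-f_y^2|
\le\Big(2\sum_{x\in\A}d_xf_x^2\Big)^{1/2}\Big(\sum_{\{x,y\}\subset\A}q_{xy}(f_x-f_y)^2\Big)^{1/2}.
\]
This bounds $\sum_{x\in\A}d_xf_x^2$ by $2\gamma^{-2}$ times the last sum. Adding over both parts and all cells proves the first estimate.

Next, given a nonempty set $U$, compare $\PP$ with the partition formed by $U$ and the nonempty sets $\A\setminus U$. Pairs inside $U$ cease to be separated. Newly separated pairs have total weight at most $q(U,U^c)$, and the second term of the functional grows by at most $\gamma\ell\,d(U)$. So the pairs inside $U$ separated by $\PP$ have total weight at most $q(U,U^c)+\gamma\ell\,d(U)$. Let $b_x$ be the sum of $q_{xy}$ over all $y$ outside the cell of $x$. It follows that
\[
\sum_{x\in U}b_x\le3q(U,U^c)+2\gamma\ell\,d(U).
\]
Integration over the level sets of $v^2$ gives $\sum b_xv_x^2\le3\sqrt2\,\|v\|_D\E(v)^{1/2}+2\gamma\ell\|v\|_D^2$, and hence
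\[
\sum_x(b_x+k_x)v_x^2\le3\gamma\ell\|v\|_D^2+\tfrac{11}2\gamma^{-2}\E(v).
\]
We have $\E(\one_\A)=\sum_{x\in\A}(b_x+k_x)$ for $\A\in\PP$, and $b_x+k_x\le d_x$. Therefore
\[
\delta\|\one_Z\bar\pi v\|_D^2\le\sum_x(b_x+k_x)(\bar\pi v)_x^2
\le2\sum_x(b_x+k_x)v_x^2+2\|v-\bar\pi v\|_D^2 .
\]
Together with $\|\one_Zv\|_D^2\le\|\one_Z\bar\pi v\|_D^2+\|v-\bar\pi v\|_D^2$, this proves the second estimate.
\end{proof}

\subsection{The hierarchy and its Haar basis}

We now fix the parameters
\begin{equation}\label{eq:param}
\gamma=\frac{\delta^2}{12\ell^2},\qquad\rho=\frac{1200}{\delta\gamma^2},\qquad
R=\Big(\frac{128\rho^2}{\eps}\Big)^2,\qquad t_j=4R^{-j},\qquad\tau_j=\frac{t_j}\rho .
\end{equation}
Thus $\rho\le R\le\poly(\ell/\eps)$. Let $J$ be the least integer with $t_J\kappa\le1$; then $1\le J\le\ell$. Level $J$ is the finest one. On the other levels the aggregates need not cover all vertices.

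\begin{theorem}\label{thm:hier}
There are families $\mathcal C_0,\dots,\mathcal C_J$, each consisting of disjoint nonempty subsets of $\{1,\dots,n\}$, such that $\mathcal C_0$ is empty, $\mathcal C_J$ consists of all singletons, and every member of $\mathcal C_{j-1}$ is a union of members of $\mathcal C_j$. Moreover, the $D$-orthogonal projection $\pi_j$ onto $\operatorname{span}\{\one_\A:\A\in\mathcal C_j\}$ satisfies
\begin{align}
\|u-\pi_ju\|_D^2&\le\tfrac14\big(\|u\|_D^2+t_j\|u\|_A^2\big)&&\text{for all }u,\label{eq:wap}\\
(S_{\tau_j}v,v)_D&\ge\tfrac12\|v\|_D^2&&\text{for all }v\in\Range(\pi_j).\label{eq:inv}
\end{align}
\end{theorem}

\begin{proof}
For $j=0$ and $j=J$ the estimates follow from \eqref{eq:normal}. Let $\PP_J$ be the partition into singletons, $\bar\pi_J=I$ and $Z_J=\emptyset$. For $j=J-1,\dots,1$, apply Lemma~\ref{lem:step} with $\PP'=\PP_{j+1}$ and $\tau=\tau_j$. Denote the resulting objects by $\PP_j$, $\bar\pi_j$, $Z_j$ and $\E_j$.

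We claim that $\|u-\bar\pi_ju\|_D^2\le9\gamma^{-2}\tau_j\|u\|_A^2$. Assume this for $j+1$, and put $v=\bar\pi_{j+1}u$. Since $R\ge9\gamma^{-2}$, we have $\|u-v\|_D^2\le\tau_j\|u\|_A^2$, and then $\E_j(v)\le4\tau_j\|u\|_A^2$ by \eqref{eq:form}. The first estimate in \eqref{eq:step} and orthogonality prove the claim for $j$. The second estimate gives
\[
\delta\|\one_{Z_j}u\|_D^2\le12\gamma\ell\|u\|_D^2+138\gamma^{-2}\tau_j\|u\|_A^2 .
\]
Put $Z_j^*=\bigcup_{i\ge j}Z_i$. We sum over at most $\ell$ levels and use $\sum_{i\ge j}\tau_i\le2\tau_j$. By \eqref{eq:param},
\begin{equation}\label{eq:junk}
\|\one_{Z_j^*}u\|_D^2+\|u-\bar\pi_ju\|_D^2\le\delta\|u\|_D^2+\tfrac14t_j\|u\|_A^2\qquad(1\le j\le J).
\end{equation}
Let $\mathcal C_j$ consist of the nonempty sets $\A\setminus Z_j^*$ with $\A\in\PP_j$. For $j<J$ only good cells contribute, and for them $\A\setminus Z_j^*=\A\setminus Z_{j+1}^*$. So the families are nested. The vector that equals $\bar\pi_ju$ outside $Z_j^*$ and vanishes on $Z_j^*$ lies in $\Range(\pi_j)$. Hence \eqref{eq:junk} implies \eqref{eq:wap}.

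To prove \eqref{eq:inv}, let $1\le j<J$, let $\A\in\PP_j$ be good, and put $w=S_{\tau_j}\one_\A$. By the spectral theorem, $\|w\|_D^2\le d(\A)$, and both $\|\one_\A-w\|_D^2$ and $\tau_j\|w\|_A^2$ are at most $\E_j(\one_\A)\le\delta\,d(\A)$. Apply \eqref{eq:junk} to $w$ on level $j+1$, and note that $t_{j+1}\le\tau_j$. We obtain
\[
d(\A\cap Z_j^*)\le\big(\|\one_\A-w\|_D+\|\one_{Z_{j+1}^*}w\|_D\big)^2\le5\delta\,d(\A).
\]
Now let $v=\sum v_\A\one_{\A\setminus Z_j^*}$ and $\bar v=\sum v_\A\one_\A$, with sums over the good cells. Then $\|v-\bar v\|_D^2\le5\delta\|\bar v\|_D^2$ and $\|v\|_D^2\ge(1-5\delta)\|\bar v\|_D^2$. Also $\E_j(\bar v)\le2\sum v_\A^2\E_j(\one_\A)\le2\delta\|\bar v\|_D^2$. Consequently,
\[
\E_j(v)\le2\E_j(\bar v)+2\|v-\bar v\|_D^2\le\frac{14\delta}{1-5\delta}\|v\|_D^2\le\tfrac12\|v\|_D^2,
\]
which is \eqref{eq:inv}.
\end{proof}

For $1\le j\le J$ we choose a Haar basis of $\Range(\pi_j-\pi_{j-1})$. Inside each member of $\mathcal C_{j-1}$, arrange the members of $\mathcal C_j$ as the leaves of a binary tree of depth at most $\lceil\log_2n\rceil$. Each branching gives a normalized vector with zero $d$-weighted mean which is constant on each of the two branches and vanishes elsewhere. To these vectors add the normalized indicators of the members of $\mathcal C_j$ that lie in no member of $\mathcal C_{j-1}$. The resulting matrix $H_j$ has $D$-orthonormal columns and at most $\ell$ nonzeros per row. By the Cauchy--Schwarz inequality,
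\begin{equation}\label{eq:haar}
\big\||H_j|\big\|_{I\to D}\le\sqrt\ell .
\end{equation}
Some of the matrices $H_j$ may have no columns. Together they have exactly $n$.

\section{The modified basis using exact inverses}\label{sec:exact}

In this section we modify the Haar basis so that it becomes stable in energy norm. The modified vectors are dense in general.

\subsection{Modification on one level}

Fix $j\ge1$ and omit it from the notation. Put $\|u\|_t^2=\|u\|_D^2+t\|u\|_A^2$. By \eqref{eq:wap},
\begin{equation}\label{eq:coerc}
((\pi+tL)u,u)_D\ge\tfrac34\|u\|_t^2 .
\end{equation}
Thus $Y=(\pi+tL)^{-1}$ satisfies $\|Y\|_D\le4/3$. Let $\Theta$ be the inverse of $\pi S_\tau\pi$ on $\Range(\pi)$, extended by zero on $\ker\pi$. Then $\|\Theta\|_D\le2$ by \eqref{eq:inv}, and $\pi S_\tau\Theta=\pi$. We define
\begin{equation}\label{eq:Pi}
\Pi=Y\pi+S_\tau\Theta(I-Y\pi),\qquad T=I-\Pi=(I-S_\tau\Theta)(I-Y\pi).
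\end{equation}
Then $\Pi\pi=\Pi$ and $\pi T=0$. We also have
\begin{equation}\label{eq:LY}
tLY\pi=\pi(I-Y\pi).
\end{equation}
Hence $\Range(Y\pi)=L^{-1}\Range(\pi)$. This is the exact modified coarse space of \cite{MP,HV}, parametrized by a penalty as in \cite{CEL}. The second term of $\Pi$ restores the averages over the aggregates.

\begin{lemma}\label{lem:level}
For every $u$,
\begin{align*}
\|Tu\|_D&\le\min\big(7\|u\|_D,\ 4t\|Lu\|_D\big),& t\|L\Pi u\|_D&\le7\rho\|u\|_D,\\
\|Tu\|_A&\le2\sqrt\rho\,\min\big(\|u\|_A,\ \sqrt t\|Lu\|_D\big),& \sqrt t\|L\Pi u\|_D&\le4\rho\|u\|_A .
\end{align*}
\end{lemma}

\begin{proof}
The vector $z=(I-Y\pi)u$ solves $(\pi+tL)z=tLu$. Testing with $z$ and using \eqref{eq:coerc} gives
\[
\|z\|_t\le\tfrac43\min\big(\sqrt t\|u\|_A,\ t\|Lu\|_D\big).
\]
Also $\|z\|_D\le\frac73\|u\|_D$. We have $Tu=z-S_\tau\Theta z$, and $\|S_\tau f\|_A\le\|f\|_D/(2\sqrt\tau)$ for all $f$. Therefore
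\[
\|Tu\|_D\le3\|z\|_D,\qquad \sqrt t\|Tu\|_A\le\sqrt t\|z\|_A+\sqrt\rho\|z\|_D\le\tfrac32\sqrt\rho\|z\|_t .
\]
Finally, \eqref{eq:LY} gives $tL\Pi u=\pi z+\rho(I-S_\tau)\Theta z$, so $t\|L\Pi u\|_D\le3\rho\|z\|_D$. Inserting the bounds for $z$ completes the proof.
\end{proof}

\subsection{Stability in both norms}

Define $X_j=\Pi_jH_j$ and the square matrix $X=[X_1,\dots,X_J]$. Let $\Omega$ be the diagonal matrix that equals $t_j^{-1}I$ on block $j$.

\begin{theorem}\label{thm:exact}
With $K_1=6\rho R\ell$,
\begin{equation}\label{eq:exact}
K_1^{-1}I\preceq X^TDX\preceq K_1I,\qquad K_1^{-1}\Omega\preceq X^TAX\preceq K_1\Omega .
\end{equation}
Moreover, if $u=\sum_iX_ic_i$ and $0\le j\le J$, then
\begin{equation}\label{eq:exactsap}
\Big\|u-\sum_{i\le j}X_ic_i\Big\|_A\le2\sqrt{\rho t_j}\,\|Lu\|_D+\frac\eps2\|u\|_A .
\end{equation}
\end{theorem}

\begin{proof}
Given $u$, put $e_0=u$ and $e_j=T_je_{j-1}$. Then $\pi_je_j=0$ for all $j$, and in particular $e_J=0$. Thus $\pi_je_{j-1}=(\pi_j-\pi_{j-1})e_{j-1}=H_jc_j$ for some $c_j$, and
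\[
e_{j-1}-e_j=\Pi_je_{j-1}=X_jc_j,\qquad\|c_j\|\le\|e_{j-1}\|_D .
\]
Hence $u=\sum X_jc_j$. So $X$ is invertible, and the $c_j$ are the coefficients of $u$. Furthermore,
\begin{equation}\label{eq:rec}
e_j=T_ju-\sum_{1\le i<j}T_j\Pi_ie_{i-1}\qquad(j\ge1).
\end{equation}
Lemma~\ref{lem:level} gives $\|T_j\Pi_i\|_D\le28\rho R^{-(j-i)}$ and $\|T_j\Pi_i\|_A\le8\rho^{3/2}R^{-(j-i)/2}$. By the choice of $R$,
\[
\sum_{i<j}\|T_j\Pi_i\|_D\le\frac12,\qquad\sum_{i<j}\|T_j\Pi_i\|_A\le\frac{\eps}{8\sqrt\rho}\le\frac12 .
\]
Induction in \eqref{eq:rec} now yields $\|e_j\|_D\le14\|u\|_D$ and $\|e_j\|_A\le4\sqrt\rho\|u\|_A$. Inserting the last bound into \eqref{eq:rec} once more proves \eqref{eq:exactsap} for $j\ge1$. For $j=0$ it follows from $\|u\|_A\le\|Lu\|_D$.

Since $\pi_{j-1}e_{j-1}=0$, estimate \eqref{eq:wap} gives $\|e_{j-1}\|_D^2\le\frac13t_{j-1}\|e_{j-1}\|_A^2$. Therefore
\[
\|c_j\|^2\le196\|u\|_D^2,\qquad t_j^{-1}\|c_j\|^2\le6\rho R\|u\|_A^2 .
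\]
In the other direction, Lemma~\ref{lem:level} gives
\[
\|X_jc_j\|_D\le8\|c_j\|,\qquad
\|X_jc_j\|_A^2\le\|LX_jc_j\|_D\|X_jc_j\|_D\le56\rho\,t_j^{-1}\|c_j\|^2 .
\]
Summation over the $J\le\ell$ levels, with the Cauchy--Schwarz inequality for the upper bounds, proves \eqref{eq:exact}.
\end{proof}

\section{The modified basis using sparse approximations}\label{sec:sparse}

By Theorem~\ref{thm:exact}, each block $X_j$ may be perturbed by a relative amount $1/\poly(\ell/\eps)$. We use this freedom three times. The quantity to be controlled along the way is the norm of the entrywise absolute value of a matrix, because a bound on it permits sampling of the entries.

\subsection{Polynomial approximation}

As in \cite{HV}, we replace well-conditioned inverses by polynomials. Here they are polynomials in resolvents and in $\pi_j$.

\begin{lemma}\label{lem:poly}
Let $1\le j\le J$, $0<\eta\le\frac12$ and $B=D+\tau_jA$. There is a matrix $\widetilde U$ such that
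\[
\|X_j-S_{\tau_j}\widetilde U\|_{I\to B}\le\eta,\qquad\|\widetilde U\|_{I\to D}\le10,\qquad
\big\||\widetilde U|\big\|_{I\to D}\le\poly(\ell/\eta).
\]
\end{lemma}

\begin{proof}
We again omit $j$. By \eqref{eq:Pi} and \eqref{eq:LY}, $\Pi H=S_\tau U$, where
\[
U=\big(Y\pi+(\rho^{-1}\pi+\Theta)(I-Y\pi)\big)H,\qquad\|U\|_{I\to D}\le9 .
\]
Estimate \eqref{eq:wap} says that $\|S_t^{1/2}(I-\pi)S_t^{1/2}\|_D\le\frac14$. Together with \eqref{eq:inv}, it gives the expansions
\[
Y=\sum_{i\ge0}\big(S_t(I-\pi)\big)^iS_t,\qquad\Theta=\sum_{i\ge0}(\pi-\pi S_\tau\pi)^i\pi,
\]
in which the $i$th terms have $D$-norm at most $2^{-i}$. The matrices $S_t$, $S_\tau$ and $\pi$ are nonnegative and have $D$-norm at most one. So the absolute values of the $i$th terms have $D$-norm at most $2^i$.

Define $\widetilde U$ like $U$, but with both series truncated after $p$ terms. Then $\|U-\widetilde U\|_{I\to D}=O(2^{-p})$, and $\||\widetilde U|\|_{I\to D}=O(4^p\sqrt\ell)$ by \eqref{eq:haar}. Since $\|S_\tau\|_{D\to B}\le1$, it suffices to take $p=\log_2(1/\eta)+O(1)$.
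\end{proof}

\subsection{Factoring the resolvent through sparse vectors}

We need four standard facts of discrete potential theory.

\begin{lemma}\label{lem:pot}
Let $B$ be a Stieltjes matrix with $B\one\ge0$. Let $0\le g\le\one$, and let $\phi$ be a nondecreasing Lipschitz function on $[0,1]$ with $\phi(0)=0$.
\begin{enumerate}
\item[(i)] If $m\ge0$ and $B^{-1}m\le\one$, then $\diag(m)\preceq B$.
\item[(ii)] If $\phi$ has Lipschitz constant at most one, then $\|\phi(g)\|_B^2\le\phi(g)^TBg$.
\item[(iii)] If $\phi$ is concave and $Bg\ge0$, then $B\phi(g)\ge0$.
\item[(iv)] If $Br\ge0$ and $r\le r'$, then $\|r\|_B\le\|r'\|_B$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), $B^{-1}\diag(m)$ is nonnegative with row sums at most one, so its spectral radius is at most one. Assertion (ii) holds term by term in
\[
u^TBv=\sum_{\{x,y\}}|B_{xy}|(u_x-u_y)(v_x-v_y)+\sum_x(B\one)_xu_xv_x .
\]
For (iii), let $\phi'(g_x)\ge0$ be a supergradient. Then $\phi(g_x)-\phi(g_y)\ge\phi'(g_x)(g_x-g_y)$ and $\phi(g_x)\ge\phi'(g_x)g_x$. Thus $(B\phi(g))_x\ge\phi'(g_x)(Bg)_x\ge0$. For (iv), $r^TBr\le(r')^TBr\le\|r'\|_B\|r\|_B$.
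\end{proof}

The next proof uses dyadic truncation, as in Maz'ya's work \cite{Mazya}, and importance sampling, as in spectral sparsification \cite{SS}. Its main point is the choice of an enlarged mass vector $m$. With this choice, the parts of the Green's functions that are too widely spread to be sampled have small total energy.

\begin{theorem}\label{thm:factor}
Assume \eqref{eq:normal}, and let $0<\tau\le1$, $0<\eta\le\frac12$ and $B=D+\tau A$. There are nonnegative matrices $F\in\mathbb R^{n\times N}$ and $M\in\mathbb R^{N\times n}$ with
\[
\|S_\tau-FM\|_{D\to B}\le\eta
\]
such that $\|F\|_{I\to B}$, $\|M\|_{D\to I}$, $N/n$ and the number of nonzeros in each row of $F$ are at most $\poly(\ell/\eta)$.
\end{theorem}

\begin{proof}
Let $G=B^{-1}$, so that $S_\tau=GD$. Denote its columns by $g_y$ and their entries by $g_y(x)=g_x(y)$. By \eqref{eq:normal}, $\sum_yd_yg_y=Gd\le\one$, and so $0\le g_y\le\one$. Put $\sigma=2^{-3\ell}$. Then $\sigma\|\one\|_B\|\one\|_D\le1$.

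\emph{Step 1: the enlarged mass.} On $[0,1]$ define
\[
\Phi(s)=\int_0^s\ln\frac{1+\sigma}{r+\sigma}\,dr .
\]
This function is nondecreasing, $\Phi''(s)=-1/(s+\sigma)$, and $0\le\Phi(s)\le3\ell s$. By Lemma~\ref{lem:pot}(iii), the vectors $\nu_y=B\Phi(g_y)$ are nonnegative. Also $\one^T\nu_y=(B\one)^T\Phi(g_y)\le3\ell\,\one^TBg_y=3\ell$. Set
\[
m=\frac12d+\frac1{6\ell}\sum_yd_y\nu_y .
\]
Then $Gm\le\one$, and so $\diag(m)\preceq B$.

For a parameter $\mu\ge2$, let $\hB=B+\mu\diag(m)$ and $\hG=\hB^{-1}$, with columns $\hg_z$. We have $B\preceq\hB\preceq(1+\mu)B$ and
\begin{equation}\label{eq:hG}
\|\hG f\|_{\hB}^2\le\mu^{-1}\sum_xf_x^2/m_x\qquad\text{for all }f .
\end{equation}
The matrix $Q=\mu\hG\diag(m)=I-\hG B$ is nonnegative, and $Q\one\le\one$. Moreover,
\begin{equation}\label{eq:res}
g_y=\hg_y+Qg_y=\hg_y+\sum_z\mu m_zg_y(z)\,\hg_z .
\end{equation}
In particular, $Qg_y\le g_y$ and $0\le\hg_y\le\one$.

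\emph{Step 2: removal of the tails.} Let $\theta_{zy}$ be the least integer power of two that is at least $\mu^{-2}\max(g_y(z),\sigma)$. Define
\[
r_y=\sum_z\mu m_zg_y(z)\min(\hg_z,\theta_{zy}).
\]
Lemma~\ref{lem:pot}(iii) gives $\hB r_y\ge0$. We claim that
\begin{equation}\label{eq:tail}
r_y\le16\,\hG\nu_y+4\mu^{-1}(g_y+\sigma\one).
\end{equation}
Fix $x$ and put $a=g_y(x)$. If $g_y(z)<\max(2a,\sigma)$, then $\theta_{zy}\le4\mu^{-2}(a+\sigma)$. Since $\sum_zm_zg_y(z)\le1$, these $z$ contribute at most $4\mu^{-1}(a+\sigma)$ to $r_y(x)$. Any other $z$ contributes at most $Q_{xz}g_y(z)$. The function
\[
\Delta(b)=\Phi(a)+\Phi'(a)(b-a)-\Phi(b)
\]
is nonnegative on $[0,1]$. For $b\ge\max(2a,\sigma)$ it satisfies $\Delta(b)\ge\frac{(b-a)^2}{2(b+\sigma)}\ge\frac b{16}$. So the other $z$ contribute at most $16$ times
\begin{align*}
\sum_zQ_{xz}\Delta(g_y(z))
&=(Q\one)_x\big(\Phi(a)-a\Phi'(a)\big)+\Phi'(a)(Qg_y)_x-(Q\Phi(g_y))_x\\
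&\le\big((I-Q)\Phi(g_y)\big)_x=(\hG\nu_y)_x .
\end{align*}
Here we used $(Q\one)_x\le1$, $(Qg_y)_x\le a$ and $\Phi(a)\ge a\Phi'(a)\ge0$. This proves \eqref{eq:tail}.

Let $v\ge0$ and $f=\sum_yd_yv_y\nu_y$. By the Cauchy--Schwarz inequality and the definition of $m$, we have $f_x^2\le6\ell\,m_x\sum_yd_yv_y^2\nu_y(x)$. Hence $\sum_xf_x^2/m_x\le18\ell^2\|v\|_D^2$. Lemma~\ref{lem:pot}(iv), \eqref{eq:tail} and \eqref{eq:hG} give
\[
\Big\|\sum_yd_yv_yr_y\Big\|_{\hB}
\le16\|\hG f\|_{\hB}+\frac{4\sqrt{1+\mu}}\mu\big(\|GDv\|_B+\|v\|_D\big)
\le\frac{C\ell}{\sqrt\mu}\|v\|_D .
\]
For general $v$, the bound between the outer terms follows, with a larger $C$, by separating positive and negative parts. Also $\|\hG Dv\|_{\hB}\le\sqrt{2/\mu}\,\|v\|_D$ by \eqref{eq:hG}.

Let $\mathcal H$ be the set of integer powers of two in $[\mu^{-2}\sigma,1]$. For $h\in\mathcal H$ define the vectors
\[
f_{zh}=\min(\hg_z,2h)-\min(\hg_z,h),\qquad
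a_{zh}(y)=\begin{cases}g_y(z),&\theta_{zy}\le h,\\0,&\text{otherwise.}\end{cases}
\]
The sum of the $f_{zh}$ over $h\ge\theta_{zy}$ equals $\hg_z-\min(\hg_z,\theta_{zy})$. Take $\mu=(C'\ell/\eta)^2$ with a sufficiently large absolute constant $C'$. Then \eqref{eq:res} and the estimates above show that
\begin{equation}\label{eq:Sigma}
\|S_\tau-\Sigma\|_{D\to B}\le\frac\eta2,\qquad\text{where }\ \Sigma=\sum_z\sum_{h\in\mathcal H}\mu m_z\,f_{zh}a_{zh}^TD .
\end{equation}

\emph{Step 3: bounds for the terms of $\Sigma$.} Lemma~\ref{lem:pot}(ii) and the definition of $\theta_{zy}$ give
\begin{equation}\label{eq:single}
\|f_{zh}\|_{\hB}^2\le f_{zh}(z)\le h,\qquad\|a_{zh}\|_D^2\le\mu^2h\sum_yd_yg_y(z)\le\mu^2h .
\end{equation}
The entry $f_{zh}(x)$ is nonzero only if $h<\hg_z(x)$. So, for every $x$,
\begin{equation}\label{eq:overlap}
\sum_{(z,h):\,f_{zh}(x)\ne0}\mu m_zh\le2\sum_z\mu m_z\hg_z(x)=2(Q\one)_x\le2 .
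\end{equation}
For fixed $h>0$, the vectors $\beta_z=\hB\min(\hg_z,h)$ are nonnegative. They satisfy $\one^T\beta_z\le\one^T\hB\hg_z=1$ and $\hG\sum_z\mu m_z\beta_z\le Q\one\le\one$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:pot}(i),
\[
\sum_z\mu m_z(\beta_z^Tu)^2\le\sum_x\Big(\sum_z\mu m_z\beta_z(x)\Big)u_x^2\le\|u\|_{\hB}^2 .
\]
We use this for $h$ and for $2h$. We also use $|a_{zh}^TDv|\le(GD|v|)_z$ and $\diag(m)\preceq B$. For each $h\in\mathcal H$ we obtain
\begin{equation}\label{eq:bessel}
\sum_z\mu m_z(f_{zh}^T\hB u)^2\le4\|u\|_{\hB}^2,\qquad
\sum_z\mu m_z(a_{zh}^TDv)^2\le\mu\big\|GD|v|\big\|_B^2\le\mu\|v\|_D^2 .
\end{equation}

\emph{Step 4: sampling.} For $i=(z,h)$, put $\omega_i=\mu m_zh$ and
\[
\xi_i=\sqrt{\mu m_z}\begin{pmatrix}\hB^{1/2}f_{zh}\\ D^{1/2}a_{zh}\end{pmatrix}\in\mathbb R^{2n}.
\]
By \eqref{eq:single} and \eqref{eq:bessel}, $\|\xi_i\|^2\le2\mu^2\omega_i$ and $\|\sum\xi_i\xi_i^T\|\le\Xi:=(4+\mu)\#\mathcal H$. Note that $\Xi\le\poly(\ell/\eta)$.

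Select the indices independently with probabilities $p_i=\min(1,s\omega_i)$, and let $\chi_i$ indicate selection. The matrices $Z_i=(\chi_i/p_i-1)\xi_i\xi_i^T$ vanish if $p_i=1$. They satisfy the hypotheses of \eqref{eq:bern} with $b=2\mu^2/s$ and $v=2\mu^2\Xi/s$. Take $s=C\mu^2\Xi\ell/\eta^2$ with $C$ large. By \eqref{eq:bern}, \eqref{eq:chern} and \eqref{eq:overlap}, there is an outcome in which $\|\sum Z_i\|\le\eta/2$ and every vertex lies in the support of at most $4s$ selected vectors $f_{zh}$.

For the selected indices, let the columns of $F$ be $\sqrt{\mu m_z/p_i}\,f_{zh}$ and the rows of $M$ be $\sqrt{\mu m_z/p_i}\,a_{zh}^TD$. The upper right block of $\sum Z_i$ is $\hB^{1/2}(FM-\Sigma)D^{-1/2}$. Together with \eqref{eq:Sigma}, this gives the error bound. The diagonal blocks show that $\|F\|_{I\to B}^2$ and $\|M\|_{D\to I}^2$ are at most $\Xi+1$. Finally, $N\le n\,\#\mathcal H$.
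\end{proof}

\subsection{Disaggregation of dense rows}

We now have $X_j\approx F(M\widetilde U)$, where $F$ has sparse rows. The second factor need not be close to a matrix with sparse rows, as the single row $k^{-1/2}(1,\dots,1)\in\mathbb R^k$ illustrates. We are, however, free to change coordinates inside block $j$. Breaking a long row into short ones with auxiliary variables is the idea of matrix stretching \cite{Grcar} and of graph disaggregation \cite{KV}. The next theorem does this without increasing the number of variables.

\begin{theorem}\label{thm:disagg}
Let $M\in\mathbb R^{N\times k}$ satisfy $\||M|\|\le1$, let $0<\eta\le\frac12$, and put $q=\lceil\log_2(4(N+k))\rceil$. There are a matrix $M'$ with $\|M'-M\|\le\eta$ and an invertible matrix $V\in\mathbb R^{k\times k}$ such that $\|V\|$, $\|V^{-1}\|$ and the number of nonzeros in each row of $M'V$ are at most $\poly(q/\eta)$.
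\end{theorem}

\begin{proof}
\emph{Step 1: sparse rows plus sparse columns.} We sample entries, as in \cite{AM}, with probabilities adapted to $|M|$. The positive vector
\[
\begin{pmatrix}\alpha\\\beta\end{pmatrix}=\sum_{l\ge0}2^{-l}\begin{pmatrix}0&|M|\\|M|^T&0\end{pmatrix}^{l}\one
\]
satisfies $\sum_a|M_{ia}|\beta_a\le2\alpha_i$ and $\sum_i|M_{ia}|\alpha_i\le2\beta_a$. Consider first the nonzero entries with $\alpha_i\le\beta_a$. Keep each of them independently with probability $p_{ia}=\min(1,s_0|M_{ia}|\beta_a/\alpha_i)$, and divide it by $p_{ia}$ if it is kept. The expected number of entries kept in a row is at most $2s_0$.

If $p_{ia}<1$, the error in the entry is at most $\alpha_i/(s_0\beta_a)\le1/s_0$, and its variance is at most $|M_{ia}|\alpha_i/(s_0\beta_a)$. These variances sum to at most $2/s_0$ in each column. The same holds in each row, because $\alpha_i/\beta_a\le\beta_a/\alpha_i$. Take $s_0=Cq/\eta^2$ and apply \eqref{eq:bern} and \eqref{eq:chern}. This part of $M$ is then within $\eta/8$ of a matrix $M_1$ with at most $s:=4s_0$ nonzeros per row.

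By transposition, the rest of $M$ is within $\eta/8$ of a matrix $M_2$ with at most $s$ nonzeros per column. Since $\||M|\|\le1$, we have $\|M_2\|\le2$. Below we use a consequence of the Cauchy--Schwarz inequality: a matrix with at most $s$ nonzeros per column has norm at most $\sqrt s$ times its largest row norm.

\emph{Step 2: reserving coordinates.} Put $p=\eta^2/(128s)$. If $k<8/p$, take $M'=M$ and $V=I$. Otherwise, move all entries of $M_2$ with square greater than $p/q$ into $M_1$. There are at most $4q/p$ of them per row.

Put each column index into a set $\mathcal R$ independently with probability $p$. By \eqref{eq:chern}, with probability at least $1-2Ne^{-3q/2}\ge7/8$, every remaining row of $M_2$ has squared norm at most $8p$ on $\mathcal R$. By Chebyshev's inequality, $\#\mathcal R\ge pk/2$ with probability at least $1/2$. Fix a set with both properties and replace the corresponding columns of $M_2$ by zero. This changes $M_2$ by at most $\sqrt{8ps}=\eta/4$ in norm.

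Let $r=\lceil8s/p\rceil$, and move all rows with at most $r$ nonzeros into $M_1$ as well. Call the remainder $M_3$. Then $\|M-M_1-M_3\|\le\eta/2$, and $M_1$ has $\poly(q/\eta)$ nonzeros per row. The matrix $M_3$ has at most $s$ nonzeros per column, has row norms at most $2$, and vanishes on the columns in $\mathcal R$.

\emph{Step 3: summation trees.} Let row $i$ of $M_3$ have $n_i>r$ nonzeros. Take them as leaves, collect them into $\lceil n_i/r\rceil$ groups of size at most $r$, and repeat with the groups until one root remains. This tree has depth at most $q$ and at most $2n_i/(r-1)+1\le4n_i/r$ internal nodes. All trees together have at most $4sk/r\le\#\mathcal R$ internal nodes. We may therefore assign distinct indices $a(\nu)\in\mathcal R$ to the internal nodes $\nu$.

For a leaf $\nu=(i,a)$, put $w_\nu=(M_3)_{ia}$. For an internal node, let $w_\nu>0$ be the Euclidean norm of the entries below it. Given $c\in\mathbb R^k$, put $z_\nu=c_a$ at the leaf $\nu=(i,a)$. At the internal nodes define recursively
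\begin{equation}\label{eq:tree}
z_\nu=\sum_{\nu'\text{ child of }\nu}\frac{w_{\nu'}}{w_\nu}z_{\nu'}+\vartheta\,c_{a(\nu)},\qquad\vartheta=\frac\eta{4q}.
\end{equation}
For the vector $z$ of internal values, this reads $z=E_1z+E_2c+\vartheta E_3c$. The rows of $E_1,E_2,E_3$ have norm at most one. Their columns have at most $1$, $s$ and $1$ nonzeros, respectively. So $\|E_1\|,\|E_3\|\le1$ and $\|E_2\|\le\sqrt s$. Since $E_1^q=0$, we also have $\|(I-E_1)^{-1}\|\le q$.

Define $(M_4c)_i=w_\nu z_\nu$, where $\nu$ is the root of row $i$, and $(M_4c)_i=0$ if row $i$ of $M_3$ vanishes. With $\vartheta=0$ this would give $M_3$. Hence $\|M_4-M_3\|\le2q\vartheta=\eta/2$, and $M'=M_1+M_4$ satisfies $\|M'-M\|\le\eta$.

As new coordinates take $y_{a(\nu)}=z_\nu$ for the internal nodes, and $y_a=c_a$ for all other indices. No leaf has its column index in $\mathcal R$. So \eqref{eq:tree} can be solved for $c_{a(\nu)}$ in terms of at most $r+1$ entries of $y$. Thus $c=Vy$, where $V$ is invertible, has at most $r+1$ nonzeros per row, and satisfies
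\[
\|V\|\le1+\vartheta^{-1}(2+\sqrt s),\qquad\|V^{-1}\|\le1+q(1+\sqrt s).
\]
Finally, $M_4V$ has at most one nonzero per row, and $M_1V$ has $\poly(q/\eta)$ nonzeros per row.
\end{proof}

\subsection{The sparse basis and its energy error estimate}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $A$ be a Stieltjes matrix of order $n\ge2$, let $D$ be a positive diagonal matrix, and let $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$ list the eigenvalues of $D^{-1}A$ in nondecreasing order. For $0<\eps\le1$ put
\[
K=\big(\eps^{-1}\log_2(4n\lambda_n/\lambda_1)\big)^{C_0}.
\]
Then there is a matrix $W\in\mathbb R^{n\times n}$ such that:
\begin{enumerate}
\item[(a)] every row of $W$ has at most $K$ nonzeros;
\item[(b)] $K^{-1}I\preceq W^TDW\preceq KI$ and $K^{-1}\Lambda\preceq W^TAW\preceq K\Lambda$;
\item[(c)] for $1\le k<n$, the matrix $P_k$ of the first $k$ columns of $W$ satisfies
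\[
\min_{v\in\mathbb R^k}\|u-P_kv\|_A\le\frac K{\sqrt{\lambda_{k+1}}}\|D^{-1/2}Au\|+\eps\|u\|_A\qquad\text{for all }u .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Assume \eqref{eq:normal}, and put $\eta=\eps/(24\sqrt{\rho\ell K_1})$. Then $1/\eta\le\poly(\ell/\eps)$. Fix a nonempty block $j$ and let $B=D+\tau_jA$. Lemma~\ref{lem:poly} and Theorem~\ref{thm:factor} give $\widetilde U$, $F$ and $M$ with
\[
\|X_j-FM\widetilde U\|_{I\to B}\le11\eta .
\]
Since $M\ge0$, there is $K_2$ with $1\le K_2\le\poly(\ell/\eps)$ that bounds both $\|F\|_{I\to B}$ and $\||M\widetilde U|\|$. Apply Theorem~\ref{thm:disagg} to $M\widetilde U/K_2$ with accuracy $\eta/K_2^2$, and multiply the resulting matrix by $K_2$. We obtain $M'$ and $V_j$ such that $X_j'=FM'$ satisfies
\[
\|X_j'-X_j\|_{I\to B}\le12\eta .
\]
The norms of $V_j$ and $V_j^{-1}$ are at most $\poly(\ell/\eps)$. Set
\[
W_j=X_j'V_j=F(M'V_j),\qquad W=[W_1,\dots,W_J].
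\]
Both $F$ and $M'V_j$ have $\poly(\ell/\eps)$ nonzeros per row, and $J\le\ell$. This proves (a).

Let $X'=[X_1',\dots,X_J']$. Summing the block errors and using $\tau_j=t_j/\rho$, we get
\begin{equation}\label{eq:pert}
\|(X'-X)c\|_D\le\frac{\eps}{2\sqrt{K_1}}\|c\|,\qquad\|(X'-X)c\|_A\le\frac{\eps}{2\sqrt{K_1}}\|c\|_\Omega .
\end{equation}
By \eqref{eq:exact}, the right-hand sides are at most $\frac12\|Xc\|_D$ and $\frac12\|Xc\|_A$. So $X'$ satisfies \eqref{eq:exact} with constant $4K_1$. The matrix $\Omega$ is scalar on each block. Hence $W=X'\diag(V_j)$ satisfies \eqref{eq:exact} with a constant $K_3\le\poly(\ell/\eps)$. The diagonal entries $\Omega_{kk}$ are nondecreasing, and the min--max principle gives
\[
K_3^{-2}\lambda_k\le\Omega_{kk}\le K_3^2\lambda_k .
\]
This proves (b) with constant $K_3^3$.

For (c), let column $k+1$ belong to block $j+1$. Then $\Range(P_k)$ contains the ranges of $X_1',\dots,X_j'$, and $t_j=R/\Omega_{k+1,k+1}\le RK_3^2/\lambda_{k+1}$. Write $u=Xc$, so that $\|c\|_\Omega\le\sqrt{K_1}\|u\|_A$. We combine \eqref{eq:exactsap} with \eqref{eq:pert}, applied to $(c_1,\dots,c_j,0,\dots,0)$, and find
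\[
\Big\|u-\sum_{i\le j}X_i'c_i\Big\|_A\le2\sqrt{\rho t_j}\,\|Lu\|_D+\eps\|u\|_A .
\]
Since $\|Lu\|_D=\|D^{-1/2}Au\|$, this proves (c).
\end{proof}

\section{Consequences and remarks on sharpness}\label{sec:remarks}

In this section we pass to singular graph Laplacians, state two applications, and show that two natural strengthenings of the theorem are false.

\subsection{Graph Laplacians}

\begin{corollary}\label{cor:graph}
Let $A$ be the Laplacian of a connected graph with $n\ge2$ vertices and positive edge weights, and let $D$ be positive and diagonal. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $D^{-1}A$, and put $\ell=\log_2(4n\lambda_n/\lambda_2)$. Then (a) and (b) of Theorem~\ref{thm:main} hold with $K\le\poly(\ell)$ for a matrix $W$ whose first column is constant.
\end{corollary}

\begin{proof}
Apply the theorem with $\eps=1$ to $A+\alpha D$, where $\alpha=\lambda_2\ell^{-C}$. The resulting constant is $K'\le((C+2)\ell)^{C_0}$. For a sufficiently large absolute $C$ we have $4(K')^2\alpha\le\lambda_2$. The first column $w$ satisfies $w^TAw\le K'\alpha$. So its squared $D$-distance from its $d$-weighted mean is at most $K'\alpha/\lambda_2\le1/(4K')$. Replace $w$ by that constant vector. This adds at most one nonzero per row and preserves the first equivalence in (b), with constant $4K'$.

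Now $c^TW^TAWc$ does not depend on $c_1$. Taking $c_1=0$, we see that it lies between $\sum_{k\ge2}(\lambda_k/K'-\alpha K')c_k^2$ and $K'\sum_{k\ge2}(\lambda_k+\alpha)c_k^2$. This gives the second equivalence.
\end{proof}

\subsection{Coarse spaces and matrix functions}

By the min--max principle, no coarse space of dimension $k$ has a WAP constant below $\lambda_{k+1}^{-1/2}$. The leading columns of $W$ nearly attain this bound for every $k$.

\begin{corollary}\label{cor:coarse}
Let $W$ be as in Theorem~\ref{thm:main} or Corollary~\ref{cor:graph}, and let $1\le k<n$. Then $\Range(P_k)$ satisfies the WAP with $\eta_w\le K\lambda_{k+1}^{-1/2}$. Every $v\in\Range(P_k)$ satisfies $\|v\|_A^2\le K^2\lambda_k\|v\|_D^2$. The coarse matrix $P_k^TAP_k$ has at most $K^2\nnz(A)$ nonzeros.
\end{corollary}

\begin{proof}
Write $u=Wc$ and discard the coefficients with index greater than $k$. By (b), the squared $D$-norm of the error is at most
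$K\sum_{i>k}c_i^2\le K\lambda_{k+1}^{-1}c^T\Lambda c\le K^2\lambda_{k+1}^{-1}\|u\|_A^2$.
The inverse inequality also follows directly from (b). By (a), each entry of $A$ contributes to at most $K^2$ entries of $P_k^TAP_k$.
\end{proof}

The same basis serves all nonnegative shifts and all fractional powers with exponent in $[0,1]$. The proof is the usual interpolation argument.

\begin{corollary}\label{cor:fun}
Let $W$ be as in Theorem~\ref{thm:main}. Suppose that
\[
f(\lambda)=a+b\lambda+\int_{(0,\infty)}\frac{s\lambda}{s+\lambda}\,d\nu(s)
\]
is finite and positive for $\lambda>0$, where $a,b\ge0$ and $\nu$ is a nonnegative measure. Then
\[
K^{-1}f(\Lambda)\preceq W^TDf(D^{-1}A)W\preceq Kf(\Lambda).
\]
In particular, $Wf(\Lambda)^{-1}W^T$ is an approximate inverse of $Df(D^{-1}A)$ with a square sparse factor and relative condition number at most $K^2$.
\end{corollary}

\begin{proof}
We have $(sL(s+L)^{-1}u,u)_D=\min_v\big(\|v\|_A^2+s\|u-v\|_D^2\big)$. Substitute $u=Wc$ and $v=Wc'$, apply (b) to both terms, minimize over $c'$, and integrate. The terms $a$ and $b\lambda$ are covered by (b) itself.
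\end{proof}

\subsection{Two lower bounds}

\begin{proposition}\label{prop:cube}
Let $n=2^m$, $D=I$ and $A=\mathcal L+I$, where $\mathcal L$ is the Laplacian of the $m$-dimensional hypercube. If $W\in\mathbb R^{n\times n}$ satisfies \eqref{eq:main} with some constant $K$, then
\[
\nnz(W)\ge n\exp\big(\lfloor e^{-3K^2-1}m\rfloor\big).
\]
In particular, polylogarithmically many nonzeros per row require $K^2\ge(\frac13-o(1))\ln\ln n$.
\end{proposition}

\begin{proof}
Let $i=\lfloor e^{-3K^2-1}m\rfloor$. Since $W$ is invertible, we may assume $i\ge1$. The eigenvalues of $A$ are $2l+1$ with multiplicity $\binom ml$. So each of the first $\binom mi$ columns $w$ of $W$ satisfies $w^T\mathcal Lw\le3iK^2\|w\|^2$. The logarithmic Sobolev inequality on the hypercube \cite{Gross} states that
\[
\sum_xw_x^2\ln\frac{nw_x^2}{\|w\|^2}\le w^T\mathcal Lw .
\]
By Jensen's inequality, the left side is at least $\|w\|^2\ln(n/\nnz(w))$. Thus $\nnz(w)\ge ne^{-3iK^2}$. It remains to use $\binom mi\ge(m/i)^i\ge e^{(3K^2+1)i}$.
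\end{proof}

\begin{proposition}\label{prop:spd}
There is an absolute constant $c>0$ such that, for every even $n$, some SPD matrix $A$ with condition number $n+1$ has the following property. Every $W\in\mathbb R^{n\times n}$ satisfying \eqref{eq:main} with $D=I$ and $K\le c\sqrt n/4$ has at least $c^2n^2/8$ nonzeros.
\end{proposition}

\begin{proof}
By Kashin's theorem \cite{Kashin}, there are an absolute constant $c\in(0,1]$ and a subspace $E\subset\mathbb R^n$ of dimension $n/2$ on which $\|x\|_1\ge c\sqrt n\|x\|$. Let $A$ have eigenvalue $1$ on $E$ and eigenvalue $n+1$ on $E^\perp$. Let $w$ be one of the first $n/2$ columns of $W$, scaled to unit length. By \eqref{eq:main}, its distance from $E$ is at most $K/\sqrt n$. Hence $\|w\|_1\ge c\sqrt n-2K\ge c\sqrt n/2$, and so $\nnz(w)\ge c^2n/4$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Every Stieltjes matrix, and the Laplacian of every connected weighted graph, has a sparse basis that is stable in a given weighted $\ell_2$-norm and in energy norm. Both sparsity and stability hold up to factors polylogarithmic in the size and the condition number. The two suggestions in \cite{HV} that prompted this work enter at different places. Approximation in energy norm stabilizes the hierarchical basis across the levels, and disaggregation removes the dense rows that remain after sampling.

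We have not proposed a practical algorithm. The exponent $C_0$ is large, and the construction uses exact Green's functions and an exact minimization over partitions. The bound on the operator complexity is polylogarithmic, whereas practical upscaling asks for a value below two. Estimate (c) retains the perturbation term $\eps\|u\|_A$, and we do not claim that $W^{-1}$ is sparse. It remains open whether such a basis can be computed in nearly linear time, whether it can be made orthonormal, and whether the dependence on $\log\kappa$ can be removed. For polynomially conditioned matrices and polylogarithmic sparsity, the best worst-case stability constant lies between order $\sqrt{\log\log n}$ and a power of $\log n$.

\begin{thebibliography}{99}\small
\bibitem{AM} D.~Achlioptas and F.~McSherry, \emph{Fast computation of low-rank matrix approximations}, J. ACM, 54 (2007).
\bibitem{ACGM} L.~Avena, F.~Castell, A.~Gaudilli\`ere, and C.~M\'elot, \emph{Intertwining wavelets or multiresolution analysis on graphs through random forests}, arXiv:1707.04616.
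\bibitem{CEL} E.~T. Chung, Y.~Efendiev, and W.~T. Leung, \emph{Constraint energy minimizing generalized multiscale finite element method}, Comput. Methods Appl. Mech. Engrg., 339 (2018).
\bibitem{CM} R.~R. Coifman and M.~Maggioni, \emph{Diffusion wavelets}, Appl. Comput. Harmon. Anal., 21 (2006).
\bibitem{DS} W.~Dahmen and R.~Stevenson, \emph{Element-by-element construction of wavelets satisfying stability and moment conditions}, SIAM J. Numer. Anal., 37 (1999).
\bibitem{GNC} M.~Gavish, B.~Nadler, and R.~R. Coifman, \emph{Multiscale wavelets on trees, graphs and high dimensional data: Theory and applications to semi supervised learning}, Proc. ICML, 2010.
\bibitem{Grcar} J.~F. Grcar, \emph{Matrix stretching for linear equations}, technical report, Sandia National Laboratories, 1990.
\bibitem{Gross} L.~Gross, \emph{Logarithmic Sobolev inequalities}, Amer. J. Math., 97 (1975).
\bibitem{HVG} D.~K. Hammond, P.~Vandergheynst, and R.~Gribonval, \emph{Wavelets on graphs via spectral graph theory}, Appl. Comput. Harmon. Anal., 30 (2011).
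\bibitem{HHLZ} T.~Y. Hou, D.~Huang, K.~C. Lam, and P.~Zhang, \emph{An adaptive fast solver for a general class of positive definite matrices via energy decomposition}, Multiscale Model. Simul., 16 (2018).
\bibitem{HV} X.~Hu and P.~S. Vassilevski, \emph{Modifying AMG coarse spaces with weak approximation property to exhibit approximation in energy norm}, arXiv:1906.08186.
\bibitem{KVV} R.~Kannan, S.~Vempala, and A.~Vetta, \emph{On clusterings: Good, bad and spectral}, J. ACM, 51 (2004).
\bibitem{Kashin} B.~S. Kashin, \emph{Diameters of some finite-dimensional sets and classes of smooth functions}, Izv. Akad. Nauk SSSR Ser. Mat., 41 (1977).
\bibitem{KV} V.~Kuhlemann and P.~S. Vassilevski, \emph{Improving the communication pattern in matrix-vector operations for large scale-free graphs by disaggregation}, SIAM J. Sci. Comput., 35 (2013).
\bibitem{KS} R.~Kyng and S.~Sachdeva, \emph{Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple}, Proc. FOCS, 2016.
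\bibitem{LOT} J.~R. Lee, S.~Oveis Gharan, and L.~Trevisan, \emph{Multiway spectral partitioning and higher-order Cheeger inequalities}, J. ACM, 61 (2014).
\bibitem{LGT} L.~Le Magoarou, R.~Gribonval, and N.~Tremblay, \emph{Approximate fast graph Fourier transforms via multi-layer sparse approximations}, arXiv:1612.04542.
\bibitem{Li} Y.~Li, \emph{A sharp higher-order Cheeger inequality}, arXiv:2609.35369.
\bibitem{MP} A.~M{\aa}lqvist and D.~Peterseim, \emph{Localization of elliptic multiscale problems}, Math. Comp., 83 (2014).
\bibitem{Mazya} V.~G. Maz'ya, \emph{Sobolev Spaces}, Springer, 1985.
\bibitem{NO} S.~K. Narang and A.~Ortega, \emph{Compact support biorthogonal wavelet filterbanks for arbitrary undirected graphs}, arXiv:1210.8129.
\bibitem{Owhadi} H.~Owhadi, \emph{Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games}, SIAM Rev., 59 (2017).
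\bibitem{Racke} H.~R\"acke, \emph{Minimizing congestion in general networks}, Proc. FOCS, 2002.
\bibitem{SS} D.~A. Spielman and N.~Srivastava, \emph{Graph sparsification by effective resistances}, SIAM J. Comput., 40 (2011).
\bibitem{Tropp} J.~A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math., 12 (2012).
\bibitem{UXZ} J.~C. Urschel, W.~Xu, and L.~T. Zikatanov, \emph{Constructing frequency domains on graphs in near-linear time}, arXiv:1609.04115.
\bibitem{VW} P.~S. Vassilevski and J.~Wang, \emph{Stabilizing the hierarchical basis by approximate wavelets, I: Theory}, Numer. Linear Algebra Appl., 4 (1997).
\end{thebibliography}

\end{document}
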